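# Exact Mask-Conditional Validity at Near-Oracle Average Size for Latent-Variable Covariates Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the missing pattern is independent of the data, predictive sets can be made valid conditionally on every pattern. Known distribution-free constructions either need exponentially many calibration points in the dimension $d$, or hide a constant share of the test covariates. We show that both costs can be avoided without any smoothness, sparsity or linearity of the regression function.

We work with finite alphabets and randomized sets. Our method has coverage at least $1-\alpha$ on every pattern, for every sample size and every i.i.d. law whose mask is independent of the data. We bound its size when covariates are observed independently at a known rate and the data law is dominated by a sum of $K$ product laws. This includes latent class covariates with an arbitrary classification response.

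Given these product laws and the conditional law of the response, $d\,(K/\varepsilon)^{O(1/\delta)}$ calibration points suffice for fixed alphabets. On every pattern, the excess size over the oracle is then at most of order $\varepsilon$ plus the oracle's own loss from hiding a share $\delta$ of the observed covariates. The order $1/\delta$ of the exponent is optimal. For fixed $K$ and $n\gtrsim d^2$, the excess averaged over patterns is $O(\log\log n/\log n)$, and no valid method improves on $1/\log n$ in the worst case. For fixed $K$, a version that learns these inputs reaches any fixed average accuracy from polynomially many incomplete observations. We make no claim of computational efficiency.

**Keywords:** predictive uncertainty quantification, missing values, mask-conditional validity, distribution-free inference, analytic continuation

## 1 Introduction

**Predictive sets and masks.** We wish to predict $Y\in\mathcal Y$ from $X\in\mathcal A^d$ when only some coordinates of $X$ are available. We identify a mask $M$ with its set of observed coordinates. The data are $n$ i.i.d. records $(O_i,X^{(i)}_{O_i},Y^{(i)})$, and the test point is observed on $S\subseteq[d]$.

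The sets $\mathcal A$ and $\mathcal Y$ are finite, with at least two elements each. In the calibration results their cardinalities enter only through
$$N:=d\log\#\mathcal A+\log\#\mathcal Y ,$$
so finely discretized real variables are allowed. A random set is $\mathrm{Ber}(p)$ if it contains each index independently with probability $p$.

**Definition 1.1 (Mask-conditional validity).** A possibly randomized method $\widehat C$ is *MCV* at level $1-\alpha$ if
$$\mathbb P\big(Y\in\widehat C(X_S,S)\mid S\big)\ge1-\alpha\quad\text{a.s.}$$
for every law under which the mask is independent of $(X,Y)$. It is *MCV$_p$* if this is required only for $\mathrm{Ber}(p)$ masks, the law of $(X,Y)$ still being arbitrary.

The first requirement is MCV over the class $\mathcal P_{\mathrm{MCAR},\,Y\perp M|X}$ of Zaffran et al. (2024). Our method meets it. Our lower bounds hold under the weaker second requirement.

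**Size and oracle.** Sets are measured by a probability $\Lambda$ on $\mathcal Y$ with full support, such as normalized cardinality. Let $P$ be the law of $(X,Y)$ and $P_0:=P_X\otimes\Lambda$. Let $\eta_S(x_S,y):=P(y\mid x_S)/\Lambda(y)$.

A *rule on $S$* is a function $\psi(x_S,y)\in[0,1]$, read as the probability of excluding $y$. Its miscoverage, its size and the oracle size are
$$\mathrm{mis}(\psi):=\mathbb E_P\psi,\qquad \mathrm{size}(\psi):=1-\mathbb E_{P_0}\psi,\qquad L_\alpha(S):=\min\{\mathrm{size}(\psi):\mathrm{mis}(\psi)\le\alpha\}.$$
The *excess size* of a method on the pattern $S$ is
$$\mathcal E(S):=\mathbb E\big[\Lambda(\widehat C(X_S,S))\mid S\big]-L_\alpha(S).$$

For $\theta\in[0,1]$, put $J_\theta(\psi):=(1-\theta)\,\mathrm{mis}(\psi)+\theta\,\mathrm{size}(\psi)$. Let $J^*_\theta(S)$ be its minimum over rules on $S$.

**Definition 1.2 (Masking gap).** Let $T$ be obtained by deleting each element of $S$ independently with probability $\delta\in(0,1)$. Set
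$$\gamma_\delta(S):=\max_{\theta\in[0,1]}\big\{\mathbb E_TJ^*_\theta(T)-J^*_\theta(S)\big\}\in[0,1].$$

This is what an oracle who knows $P$ loses when a further share $\delta$ of the covariates goes missing.

**Dependence between covariates.** The next condition is used for size only. Validity never requires it.

**Definition 1.3 ($K$-covered law).** For an integer $K\ge2$, the law $P$ is *$K$-covered* if there are product probability measures $\mu_z=\bigotimes_j\mu_{z,j}$ on $\mathcal A^d$ such that
$$P(x,y)\le\pi(x,y):=\sum_{z=1}^K\mu_z(x)\Lambda(y)\qquad\text{for all }x,y.$$

Summing over $y$ shows that $P_0\le\pi$ as well. For examples, suppose $\eta_{[d]}\le b$ with $b\ge2$ an integer. When $\Lambda$ is uniform, $b=\#\mathcal Y$ works for *every* conditional law of $Y$. Then:

- Independent covariates give $K=b$.
- A latent class model with $K_0$ classes gives $K=bK_0$. No separation or minimal class weight is needed.
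- Suppose the covariates are independent given $Z\in[0,1]^k$, with log-probabilities that are $L$-Lipschitz in $Z$ for the sup norm. Discretizing $Z$ gives $K=2b\lceil Ld\rceil^k$.

Throughout, $p\in(0,1)$ is fixed. The constants $c,C>0$ depend only on $p$ unless stated otherwise.

### 1.1 Background

Zaffran et al. (2023) introduced MCV and missing data augmentation (MDA). Their CP-MDA-Exact calibrates on the records with $O_i\supseteq S$. Under $\mathrm{Ber}(p)$ masks there are $np^{|S|}$ of these on average, so a typical pattern needs $n$ exponential in $d$. CP-MDA-Nested uses all records, but compares scores on $S\cap O_i$ and thus hides a share $1-p$ of the test covariates.

Zaffran et al. (2024) unify the two procedures and prove MCV at level $1-2\alpha$. They also show that the oracle length increases with the mask. They do not determine whether a valid method can approach that length without exponentially many observations.

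Later work mainly relaxes the missingness mechanism. Kong et al. (2025) weight or localize the available cases. Fan et al. (2025) correct imputed calibration data with a density ratio, which must be known for exact validity. Fan et al. (2026) obtain exact coverage on patterns seen in calibration and approximate coverage on the others. Moayedikia (2026) pools nested patterns under a quantile dominance assumption. To our knowledge, none of these works gives exact MCV with near-oracle size at a sample size polynomial in $d$.

Several of our tools come from other areas.

- Degrading data on purpose and then extrapolating is the SIMEX idea of Cook and Stefanski (1994).
- Duality and complex analysis are used to invert erasures in population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017).
- Berrett (2024) estimates functionals from incomplete data through sums of functions of observed blocks.
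- One-sided polynomial bounds, including squares, are central to bounded independence (Bazzi, 2009). Requiring soundness for all laws and success only for nice ones is the viewpoint of testable learning (Rubinfeld and Vasilyan, 2023).
- For independent covariates, a small masking gap is a form of noise stability (Benjamini et al., 1999). Blais et al. (2010) use noise stability for regression under product laws and small mixtures of them.

The main technical step here is Lemma B.2. It bounds a random re-imputation operator at *complex* retention rates, under all components of a mixture at once, at a cost linear in $K$.

### 1.2 Contributions and outline

Our question is: **how much larger than the oracle must an MCV predictive set be?**

Section 2 gives three obstructions. Section 3 shows that the masking gap is small on average over patterns for every $K$-covered law. Section 4 presents the method, MDA-Extrapolate, and its guarantees. All proofs are in the appendices.

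| Question ($\mathrm{Ber}(p)$ masks, $K$-covered laws) | Achievable | Obstruction |
|---|---|---|
| Excess on a given pattern, exact inputs | $O\big((\gamma_\delta(S)+\varepsilon)/\alpha\big)$ (Theorem 4.2) | A small gap is necessary for independent covariates (Proposition 2.1) |
| Calibration size for this | $N(K/\varepsilon)^{C/\delta}$ (Theorem 4.2) | $K^{c/\delta}$ (Proposition 2.2) |
| Average excess, fixed $K$, exact inputs, $n\ge N^2$ | $O(\log\log n/\log n)$ (Corollary 4.3) | $c/\log n$ (Proposition 2.3) |
| Fixed $K$ and average accuracy, learned inputs | $n$ polynomial in $d,\#\mathcal A,\#\mathcal Y$ (Theorem 4.4) | |

*Table 1: Summary of the results.*

## 2 When is the oracle size out of reach?

In this section the masks are $\mathrm{Ber}(p)$, and a method may be designed with full knowledge of $P$. The obstructions therefore come from the validity requirement and not from learning.

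**Proposition 2.1 (A small gap is necessary).** Suppose that $X$ has independent coordinates and $\eta_{[d]}\le K$. Fix $S$ and $\varepsilon\in(0,1/2]$. Suppose that for each $\alpha\in\{\varepsilon,2\varepsilon,\dots\}\cap(0,1)$, some MCV$_p$ method using $n$ observations has $\mathcal E(S)\le\varepsilon$. Then, for every $\delta$,
$$\gamma_\delta(S)\le2\varepsilon+Cn\delta\sqrt K .$$

**Proposition 2.2 (The cost of a small $\delta$).** There is $\delta_0(p)>0$ with the following property. For every $\delta\le\delta_0$ and every $K=2^{l+1}$ with $l\ge1$, there is a $K$-covered binary law in dimension $d=\lfloor l/(4\delta)\rfloor$, with uniform $\Lambda$, such that $\gamma_\delta([d])\le5K^{-1/2}$ and every MCV$_p$ method satisfies
$$\mathcal E([d])\ge\frac{1-\alpha}2-3nK^{-c/\delta}.$$

The last obstruction concerns typical patterns and a very simple law.

**Proposition 2.3 (A logarithmic barrier).** Let $X$ be uniform on $\{\pm1\}^d$. Let $Y\in\{\pm1\}$ satisfy $\mathbb E[Y\mid X]=\frac12\mathrm{sign}(\sum_jX_j)$, and let $\Lambda$ be uniform. This law is $2$-covered. There are constants $c,C$ depending on $p$ and $\alpha$ such that, for $n\ge C$ and $d\ge C\log^2n$, every MCV$_p$ method satisfies
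$$\mathbb E\,\mathcal E(S)\ge \frac c{\log n}.$$

**Proof sketch.** Each proof builds a law $Q$ whose incomplete records look like those of $P$. Validity under $Q$ then constrains the sets returned under $P$. The three alternatives respectively resample a few coordinates, detach the label from a random linear code, and add an oscillation of frequency $\sqrt{\log n}$ to the regression function. See Appendix A.

## 3 Link between additional masking and predictive uncertainty

On a given pattern the gap can be large. For example, $Y$ may be the parity of exactly the observed covariates. The next result shows that such patterns are rare. It complements the monotonicity result of Zaffran et al. (2024) with a Lipschitz bound.

**Theorem 3.1 (Typical patterns have a small gap).** If $P$ is $K$-covered and $S\sim\mathrm{Ber}(p)$, then for every $\delta\in(0,1)$,
$$\mathbb E\,\gamma_\delta(S)\le C\delta\log^2K .$$

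The bound depends neither on $d$ nor on the regression function. The missing coordinates have already been averaged out, and this averaging supplies the needed regularity.

**Proof sketch.** Replace some observed covariates by random imputations and apply the oracle rule. The resulting risk is a polynomial in the retention rate $t$. It lies in $[0,1]$ for $t\in[0,1]$, and Lemma B.2 bounds it by $2K$ on a fixed complex disc around $1$. Near $1$ it therefore behaves like a bounded polynomial of degree $\log K$. See Appendix C.

## 4 Missing data augmentation with extrapolation

### 4.1 Presentation of MDA-Extrapolate

The inputs are:

- $p$, $\alpha$, $\delta\in(0,1)$ and $\varepsilon\in(0,\alpha/2]$;
- product laws $\mu_1,\dots,\mu_K$, which act as an imputation model;
- estimates $\widehat\eta_T$ of $\eta_T$ for $T\subseteq[d]$, from any learning algorithm.

They are fixed independently of the calibration and test data. Put $q:=p/4$, $k:=\lceil1/\varepsilon\rceil$ and $\Theta:=\{0,1/k,\dots,1\}$. Lemma B.3 provides a constant $c_*=c_*(p)$ and a signed measure $\kappa$ on $[q/2,q]$ with total variation norm at most
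$$B:=(K/\varepsilon)^{1/(c_*\delta)}.$$
This measure extrapolates polynomials from $[q/2,q]$ to the point $1$.

Fix the test pattern $S$. Steps 1–4 are performed for each $\theta\in\Theta\setminus\{0,1\}$.

**Step 1: over-mask and re-impute.** A *run at rate $t$* on $(x_S,y)$ proceeds as follows.

1. Draw independent subsets $T\sim\mathrm{Ber}(1-\delta)$, $W\sim\mathrm{Ber}(q)$ and $V\sim\mathrm{Ber}(t)$ of $S$.
2. Let $\hat z(x_W)$ be the first index maximizing $\mu_z(x_W)$.
3. Set $\tilde x_j=x_j$ on $W\cup V$. Draw the other $\tilde x_j$ independently from $\mu_{\hat z,j}$.
4. Output $f_{\theta,T}(\tilde x_T,y)$, where $f_{\theta,T}:=\mathbf 1\{(1-\theta)\widehat\eta_T<\theta\}$.

Let $R_{\theta,t}(x_S,y)$ be the mean output. In particular $R_{\theta,1}=\mathbb E_Tf_{\theta,T}$.

**Step 2: extrapolate.** Set $h_\theta:=\int R_{\theta,t}\,d\kappa(t)$.

**Step 3: square.** Two independent runs at rates $t,t'\le q$ read $x$ only on $W\cup V\cup W'\cup V'$. This is a $\mathrm{Ber}(u)$ subset of $S$ with $u\le4q=p$. Add each remaining index of $S$ independently with probability $(p-u)/(1-u)$. The result is a $\mathrm{Ber}(p)$ subset $O'$ of $S$. Define
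$$G_\theta(x,y,o):=\iint\mathbb E\big[\text{product of the two outputs}\mid O'=o\cap S\big]\,d\kappa(t)\,d\kappa(t').$$
This depends on $x$ only through $x_{o\cap S}$, and
$$|G_\theta|\le B^2,\qquad\mathbb E_{O\sim\mathrm{Ber}(p)}G_\theta(x,y,O)=h_\theta(x_S,y)^2\quad\text{for all }x,y.\tag{1}$$

**Step 4: calibrate.** Set
$$\hat g_\theta(x_S,y):=\frac1n\sum_{i=1}^nG_\theta(x,y,O_i),\qquad b_\theta:=\max_{x_S,y}(-\hat g_\theta)_+,\qquad\psi_\theta:=\min(1,\hat g_\theta+b_\theta),$$
$$\hat a_\theta:=\frac1n\sum_{i=1}^nG_\theta(X^{(i)},Y^{(i)},O_i)+b_\theta+s_n,\qquad s_n:=B^2\sqrt{\frac{2\log(k/\varepsilon)}n}.$$
At the endpoints, set $\psi_0\equiv0$, $\hat a_0=0$ and $\psi_1\equiv1$, $\hat a_1=1$.

**Step 5: predict.** Let $\theta_+$ be the first grid point with $\hat a_{\theta_+}>\alpha-\varepsilon$, and let $\theta_-$ be its predecessor. Choose the convex weights for which the combination of $\hat a_{\theta_-}$ and $\hat a_{\theta_+}$ equals $\alpha-\varepsilon$. Let $\hat\psi$ be the same combination of $\psi_{\theta_-}$ and $\psi_{\theta_+}$. With $U$ uniform on $[0,1]$, return
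$$\widehat C(x_S,S):=\{y:\hat\psi(x_S,y)\le U\}.$$

**Comments on the construction.** As in CP-MDA-Nested, each calibration mask is applied to the test point and yields a vote. Here the votes are signed. Their average can therefore reproduce a rule that uses almost all of $S$, although each vote sees only $S\cap O_i$.

The square is what makes exact validity inexpensive. Under a misspecified law, $h_\theta$ may be far from $R_{\theta,1}$. Still, $\min(1,h_\theta^2)$ is a rule, and its miscoverage is at most the estimable quantity $\mathbb E h_\theta^2$. The shift $b_\theta$ protects against a misspecified mask law.

### 4.2 Theoretical guarantees

**Theorem 4.1 (Validity).** For any inputs and any $n\ge1$, MDA-Extrapolate is MCV at level $1-\alpha$.

Write $e_\delta(S):=\mathbb E_T\,\mathbb E_{P_0}|\widehat\eta_T-\eta_T|$ for the error of the fitted model, with $T$ as in Definition 1.2.

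**Theorem 4.2 (Oracle inequality on every pattern).** Suppose that the masks are $\mathrm{Ber}(p)$ and that the inputs $\mu_1,\dots,\mu_K$ cover $P$ as in Definition 1.3. If $n\ge N(K/\varepsilon)^{C/\delta}$, then for every $S\subseteq[d]$,
$$\mathcal E(S)\le\frac{6\gamma_\delta(S)+6e_\delta(S)+61\varepsilon}{\alpha}.$$

No calibration record needs to contain $S$. By Proposition 2.2, the dependence $K^{C/\delta}$ is optimal up to the value of $C$. Taking $\delta=\varepsilon/\log^2(2K)$ and applying Theorem 3.1 gives the following.

**Corollary 4.3 (Average size).** Suppose that the masks are $\mathrm{Ber}(p)$ and that the inputs cover $P$. With this $\delta$, if
$$n\ge N\exp\big(C\varepsilon^{-1}\log^2(2K)\log(K/\varepsilon)\big),$$
then
$$\mathbb E\,\mathcal E(S)\le\frac{6\,\mathbb E\,e_\delta(S)+C\varepsilon}{\alpha}.$$
In particular, for fixed $p,\alpha,K$, with $\widehat\eta=\eta$ and $n\ge N^2$, a suitable $\varepsilon$ gives $\mathbb E\,\mathcal E(S)=O(\log\log n/\log n)$.

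Proposition 2.3 applies in the same regime. It shows that this rate is optimal up to the factor $\log\log n$. The inputs can also be learned from the incomplete records.

**Theorem 4.4 (Learned inputs).** Fix $p,\alpha,K$ and $\varepsilon>0$. There are a constant $C'=C'(p,\alpha,K,\varepsilon)$ and a method, depending on $P$ only through the data, with two properties.

1. It is MCV at level $1-\alpha$ for every $n\ge2$.
2. If the masks are $\mathrm{Ber}(p)$ and $n\ge(d\,\#\mathcal A\,\#\mathcal Y)^{C'}$, then $\mathbb E\,\mathcal E(S)\le\varepsilon$ for every $K$-covered $P$.

**Remark 4.5 (Known mask law).** If only MCV$_p$ is required, replace $\hat g_\theta$ by $h_\theta^2$, so that $b_\theta=0$. Theorem 4.2 and Corollary 4.3 then hold with $N$ replaced by $1$. The calibration size no longer depends on the dimension.

**Corollary 4.6 (A characterization for independent covariates).** Consider any family of pairs $(P,S)$, of arbitrary dimensions, with independent covariates, $\mathrm{Ber}(p)$ masks and $\eta_{[d]}\le K$ for a common $K$. The following are equivalent.

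1. For all $\alpha\in(0,1)$ and $\varepsilon>0$, there is $n$ such that each pair admits an MCV$_p$ method with $n$ observations and $\mathcal E(S)\le\varepsilon$. The method may be tailored to the pair.
2. $\gamma_\delta(S)\to0$ as $\delta\to0$, uniformly over the family.

Indeed, Proposition 2.1 gives $1\Rightarrow2$, and Remark 4.5 gives $2\Rightarrow1$.

## 5 What the guarantees do not cover

Validity requires the mask to be independent of $(X,Y)$. The size bounds further require independent missingness at a known rate, and they are useful only for moderate $K$. Covariates forming a Markov chain, for example, typically have $K$ exponential in $d$.

The sets are randomized and need not be intervals. The constants are not optimized, and Step 4 involves a maximization over all records. The results identify what is statistically possible. A practical implementation remains open, as does the correct power of $\log K$ in Corollary 4.3.

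# Appendices

Appendix A proves the lower bounds. Appendix B contains the analytic lemmas. Appendices C and D prove the results of Sections 3 and 4.

We write $\mathrm{TV}_{\rm obs}(P,Q)$ for the total variation distance between the laws of $(O,X_O,Y)$ under $P$ and $Q$, with $O\sim\mathrm{Ber}(p)$. For a nonnegative measure $\nu$, we write $\|f\|_\nu^2:=\sum|f|^2\nu$.

Under a product law, every $f$ has an orthogonal ANOVA decomposition $f=\sum_{A\subseteq[d]}f_A$, with $\mathbb E[f\mid X_O]=\sum_{A\subseteq O}f_A$. Hence
$$\mathbb E_O\big\|\mathbb E[f\mid X_O]\big\|^2=\sum_Ap^{|A|}\|f_A\|^2.\tag{2}$$

## A Hardness results

Fix an MCV$_p$ method and a pattern $S$. Let $\psi(x_S,y)$ be the probability that $y$ is excluded, over a sample from $P$ and the method's randomness. Then $\mathrm{mis}(\psi)\le\alpha$, so $\mathcal E(S)=\mathrm{size}(\psi)-L_\alpha(S)\ge0$.

Drawing the sample from another law $Q$ changes $\psi$ pointwise by at most $n\,\mathrm{TV}_{\rm obs}(P,Q)$. Validity under $Q$ therefore gives
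$$\mathbb E_Q\psi\le\alpha+n\,\mathrm{TV}_{\rm obs}(P,Q).\tag{3}$$

### A.1 Proof of Proposition 2.1

Let $\Pi$ be the Markov operator that resamples each coordinate in $S$ from its marginal, independently with probability $\delta$. It is self-adjoint on $L^2(P_0)$. Write $\eta=\eta_{[d]}$, and let $Q$ have density $\Pi\eta$ with respect to $P_0$. By (2) and $\|\eta\|_{P_0}^2\le K$,
$$\mathrm{TV}_{\rm obs}(P,Q)^2\le\sum_Ap^{|A|}\big(1-(1-\delta)^{|A\cap S|}\big)^2\|\eta_A\|^2\le\delta^2K\sup_{j\ge0}j^2p^j ,$$
where in this display $\eta_A$ denotes an ANOVA component.

The rule $\Pi\psi$ is an average over $T$ of rules on $T$. It has miscoverage $\mathbb E_Q\psi$ and the same size as $\psi$. By (3), for every $\theta$ and every $\alpha$ in the grid,
$$\mathbb E_TJ^*_\theta(T)\le J_\theta(\Pi\psi)\le(1-\theta)\alpha+\theta L_\alpha(S)+\varepsilon+Cn\delta\sqrt K .$$

It remains to find a grid point with $(1-\theta)\alpha+\theta L_\alpha(S)\le J_\theta^*(S)+\varepsilon$. Let $\psi^*$ minimize $J_\theta$ on $S$. If some grid point is at least $\mathrm{mis}(\psi^*)$, take the first such point. Otherwise take the last grid point, which satisfies $\alpha\ge1-\varepsilon$, and bound $L_\alpha(S)$ using the rule $\alpha\psi^*$. ∎

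### A.2 Proof of Proposition 2.2

Draw $\mathsf H\in\mathbb F_2^{l\times d}$ and $v\in\mathbb F_2^d$ uniformly and independently. Let $X$ be uniform on $\ker\mathsf H$ and $Y=v\cdot X$. Since $P(x,y)\le2^{l-d}$, the law is covered by $K=2^{l+1}$ copies of the uniform law.

Let $T\sim\mathrm{Ber}(1-\delta)$. If the columns of $\mathsf H$ outside $T$ are linearly independent, then $X_T$ determines $Y$. On average over $\mathsf H$, this fails with probability at most
$$\mathbb E\,2^{|T^c|-l}=2^{-l}(1+\delta)^d\le2^{-l}e^{l/4}\le2^{-l/2}.$$

Let $O\sim\mathrm{Ber}(p)$. Given $X_O$, the label is uniform unless $v_{O^c}$ lies in the row space of $\mathsf H_{O^c}$. On average, this exception has probability at most
$$\mathbb E\,2^{l-|O^c|}=2^l\Big(\frac{1+p}2\Big)^d\le K^{-c/\delta}$$
when $\delta\le\delta_0(p)$.

By Markov's inequality, we can fix $(\mathsf H,v)$ so that both probabilities are at most three times these bounds. Then $\gamma_\delta([d])\le3\cdot2^{-l/2}\le5K^{-1/2}$ and $\mathrm{TV}_{\rm obs}(P,P_0)\le3K^{-c/\delta}$.

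Inequality (3) with $Q=P_0$ gives $\mathrm{size}(\psi)\ge1-\alpha-3nK^{-c/\delta}$. Since $X$ determines $Y$, we have $L_\alpha([d])=(1-\alpha)/2$. ∎

### A.3 Proof of Proposition 2.3

Constants here depend on $p$ and $\alpha$. Since $\mathcal E\ge0$, it suffices to treat patterns with $pd/2\le|S|\le(1+p)d/2$, which have total probability at least $1/2$. Unmarked expectations are under the uniform law $P_0$.

**The oracle.** Let $V:=Y|S|^{-1/2}\sum_{j\in S}X_j$, and let $\phi,\Phi$ be the standard normal density and distribution function. The law of $V$ is within $O(d^{-1/2})$ of the normal law in both Kolmogorov and Wasserstein-1 distance. By the Berry–Esseen theorem, uniformly,
$$\eta_S=g(V)+O(d^{-1/2}),\qquad g(v):=\tfrac12+\Phi\Big(v\sqrt{|S|/(d-|S|)}\Big).$$

Define $v_0$ by $\int_{-\infty}^{v_0}g\phi=\alpha$. Since $1/2\le g\le3/2$, we have $|v_0|\le C$. The rule $\psi^*:=\mathbf 1\{V<v_0\}$ has miscoverage $\alpha+O(d^{-1/2})$. Rescaling it slightly gives $L_\alpha(S)\le\mathrm{size}(\psi^*)+O(d^{-1/2})$.

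Put $\Delta:=\alpha-\mathrm{mis}(\psi)\ge0$ and $D:=\mathbb E|\psi-\psi^*|$. Since $g$ is increasing,
$$g(v_0)\,\mathbb E(\psi^*-\psi)=\mathbb E\big[|g(V)-g(v_0)|\,|\psi-\psi^*|\big]+\Delta+O(d^{-1/2}).$$
The event $|V-v_0|\le D/2$ has probability at most $D/2+O(d^{-1/2})$. Outside it, $|g(V)-g(v_0)|\ge cD$. Consequently
$$\mathcal E(S)\ge c(D^2+\Delta)-O(d^{-1/2}).\tag{4}$$

**The alternative.** Let $\lambda_0^2:=8\log n/(1-p)$. Choose $\lambda\in\{\lambda_0,2\lambda_0\}$ with $|\cos(\lambda v_0)|\ge1/2$, which the double-angle formula allows. Integration by parts gives
$$\mathbb E[\sin(\lambda V)\psi^*]=-\frac{\cos(\lambda v_0)\phi(v_0)}\lambda+O(\lambda^{-2})+O(\lambda d^{-1/2}).$$
For $n\ge C$ and $d\ge C\log^2n$, one of the two functions $u=\pm\frac12\sin(\lambda V)$ therefore has $\mathbb E[u\psi^*]\ge c/\lambda$.

Let $Q$ have density $\eta_{[d]}+u$ with respect to $P_0$. This is a probability density, because $\eta_{[d]}\ge1/2$ and $u$ is odd in $y$. Averaging $u$ over an unobserved coordinate of $S$ contributes a factor $\cos(\lambda/\sqrt{|S|})$. Hence
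$$\mathrm{TV}_{\rm obs}(P,Q)\le\Big(p+(1-p)\cos\frac\lambda{\sqrt{|S|}}\Big)^{|S|}\le e^{-(1-p)\lambda^2/4}\le n^{-2}.$$

By (3), $\mathbb E[u\psi]\le\Delta+1/n$. It follows that $c/\lambda\le\Delta+D/2+1/n$, and so $D^2+\Delta\ge c'/\lambda^2$. Inserting this in (4), with $C$ large enough, gives $\mathcal E(S)\ge c''/\log n$. ∎

## B Re-imputation at complex rates

Let $r:=q/80$. For $\delta\in[0,1)$, define the compact convex set
$$\mathcal D_\delta:=\{\sigma t:\ \sigma\in[0,1],\ t\in\mathbb C,\ |t-(1-r)|\le r(1+\delta)\}.$$
It contains $[0,1]$ and the disc of radius $r\delta$ around $1$.

For a law $\mu$ on $\mathcal A$ and $f:\mathcal A\cup\{*\}\to\mathbb C$, put
$$(A_t^\mu f)(x):=\delta f(*)+(1-\delta)\big[tf(x)+(1-t)\mu f\big],\qquad x\in\mathcal A,$$
where $\mu f$ is the mean of $f$ under $\mu$. For $t\in[0,1]$, this operator hides the coordinate with probability $\delta$. Otherwise it keeps the coordinate with probability $t$ and re-imputes it with probability $1-t$.

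### B.1 One coordinate

**Lemma B.1.** Let $\delta\in(0,1)$ and $t\in\mathcal D_\delta$. Let $\mu,\nu$ be laws on $\mathcal A$, and put $H:=\sum(\sqrt\mu-\sqrt\nu)^2$. There is a nonnegative measure $\lambda$ on $\mathcal A\cup\{*\}$, of mass at most $1+qH/2$, such that
$$\|A^\mu_tf\|_\nu^2\le\|f\|_\lambda^2\qquad\text{for all }f.$$

*Proof.* **Reduction to the disc.** For $\sigma\in[0,1]$, we have $A^\mu_{\sigma t}f=\sigma A_t^\mu f+(1-\sigma)\mu(A^\mu_tf)$. Jensen's inequality gives
$$\|A^\mu_{\sigma t}f\|_\nu^2\le\|A^\mu_tf\|^2_{\sigma\nu+(1-\sigma)\mu}.$$
By convexity, replacing $\nu$ by $\sigma\nu+(1-\sigma)\mu$ does not increase $H$. We may therefore assume $|t-(1-r)|\le r(1+\delta)$.

**Geometry of the disc.** Put $a:=1-\delta$, $s:=1-t$ and $\chi:=1-a|t|^2$. Then $|s|\le3r$. The identity
$$|t-(1-r)|^2=(1-r)|s|^2+r|t|^2-r(1-r)$$
gives $|t|^2\le1+3r\delta-(1-r)|s|^2/r$. Since $|t|^2\ge(1-3r)^2>3r$,
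$$\chi\ge\frac{(1-r)|s|^2}r+\delta(|t|^2-3r)>\frac{|s|^2}{2r}.\tag{5}$$

**The norm bound.** Let
$$m:=\delta f(*)+a\,\nu f,\qquad v:=\|f-m\|_\nu,\qquad \Delta:=\nu f-\mu f,\qquad \rho:=(\sqrt\mu-\sqrt\nu)^2 .$$
Then $A^\mu_tf=m-as\Delta+at(f-\nu f)$, so
$$\|A^\mu_tf\|_\nu^2\le|m-as\Delta|^2+a^2|t|^2v^2.$$
We have $\Delta=\sum(f-m)(\nu-\mu)$ and $\mu-\nu=\rho+2\sqrt\nu(\sqrt\mu-\sqrt\nu)$. By Cauchy–Schwarz,
$$|\Delta|\le H|m|+\sqrt H\|f\|_\rho+2\sqrt H\,v .$$
A second application of Cauchy–Schwarz yields
$$|m-as\Delta|^2\le\Gamma\big(|m|^2+a\chi v^2+|s|\,\|f\|_\rho^2\big),\qquad\Gamma:=(1+|s|H)^2+\frac{4|s|^2H}\chi+|s|H.$$

Now $\Gamma\ge1$ and $a\chi+a^2|t|^2=a$. The bias–variance decomposition gives $|m|^2+av^2\le\delta|f(*)|^2+a\|f\|^2_\nu$. The claimed inequality thus holds with
$$\lambda:=\Gamma\,(\delta\,\mathbf 1_{\{*\}}+a\nu+|s|\rho).$$
By (5) and $H\le2$, its mass satisfies
$$\Gamma(1+|s|H)\le\exp\big(4|s|H+4|s|^2H/\chi\big)\le e^{20rH}=e^{qH/4}\le1+qH/2 .\qquad∎$$

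### B.2 Mixtures

The factors $1+qH/2$ can multiply to something exponential in $d$. The next proof shows that the probability of selecting a distant component cancels this growth.

**Lemma B.2.** Let $\delta\in(0,1)$ and $I\subseteq[d]$, and let $W$ be a $\mathrm{Ber}(q)$ subset of $I$. For each $W$ and $x_W$, let $u_{W,x_W}:(\mathcal A\cup\{*\})^{I\setminus W}\to[-1,1]$. Define the polynomial in $t$
$$F_t(x):=\mathbb E_W\Big[\Big(\bigotimes_{j\in I\setminus W}A_t^{\mu_{\hat z(x_W),j}}\Big)u_{W,x_W}\,(x_{I\setminus W})\Big].$$
Then $\sum_{z'=1}^K\|F_t\|^2_{\mu_{z'}}\le K^2$ for every $t\in\mathcal D_\delta$.

*Proof.* By Jensen's inequality, we may move $\mathbb E_W$ outside the squared norm. Split according to the value $z$ of $\hat z(x_W)$. It suffices to bound the contribution of each pair $(z,z')$ by $1$.

Let $H_j:=\sum(\sqrt{\mu_{z,j}}-\sqrt{\mu_{z',j}})^2$. Lemma B.1 is an inequality between positive semidefinite forms, so it tensorizes. Since $|u_{W,x_W}|\le1$,
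$$\Big\|\Big(\bigotimes_{j\in I\setminus W}A_t^{\mu_{z,j}}\Big)u_{W,x_W}\Big\|^2_{\mu_{z'}}\le\prod_{j\in I\setminus W}(1+qH_j/2),$$
where the norm is taken over $x_{I\setminus W}$ with $x_W$ fixed.

On $\{\hat z(x_W)=z\}$ we have $\mu_{z'}(x_W)\le\mu_z(x_W)$. Hence
$$\mu_{z'}\big(\hat z(x_W)=z\big)\le\sum_{x_W}\sqrt{\mu_z(x_W)\mu_{z'}(x_W)}=\prod_{j\in W}(1-H_j/2).$$
Under $\mu_{z'}$ the two groups of coordinates are independent. Multiplying the two bounds and averaging over $W$ gives
$$\prod_{j\in I}\big[q(1-H_j/2)+(1-q)(1+qH_j/2)\big]=\prod_{j\in I}(1-q^2H_j/2)\le1 .\qquad∎$$

If $u$ also depends on $y$, applying the lemma for each $y$ gives
$$\|F_t\|_\pi\le K\qquad(t\in\mathcal D_\delta).\tag{6}$$

### B.3 Extrapolation weights

**Lemma B.3.** There is $c_*=c_*(p)>0$ with the following property. For all $\delta\in(0,1)$ and $B\ge1$, there is a real signed measure $\kappa$ on $I_0:=[q/2,q]$, of total variation norm at most $B$, such that
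$$\Big\|F_1-\int F_t\,d\kappa(t)\Big\|\le B^{-c_*\delta}\max_{t\in\mathcal D_\delta}\|F_t\|$$
for every polynomial $t\mapsto F_t$ with coefficients in a real Euclidean space. The norm on the right is that of the complexified space.

*Proof.* Let $\omega_\delta$ be the harmonic measure of $I_0$ in the domain $\mathrm{int}(\mathcal D_\delta)\setminus I_0$. This domain contains the open disc of radius $r(1+\delta)$ centered at $1-r$. Harnack's inequality in that disc, followed by monotonicity in the domain, gives
$$\omega:=\omega_\delta(1)\ge\frac\delta{2+\delta}\,\omega_\delta(1-r)\ge\frac\delta3\,\omega_0(1-r)=:c_*\delta .$$
Here $c_*>0$, because $I_0$ is a nondegenerate segment in the interior of $\mathcal D_0$.

For a complex polynomial $\varphi$, the two-constants theorem (Ransford, 1995) states that
$$|\varphi(1)|\le\big(\max_{I_0}|\varphi|\big)^{\omega}\big(\max_{\mathcal D_\delta}|\varphi|\big)^{1-\omega}.$$
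Distinguishing whether or not $\max_{I_0}|\varphi|\le B^{-1}\max_{\mathcal D_\delta}|\varphi|$, we obtain
$$|\varphi(1)|\le B\max_{I_0}|\varphi|+B^{-\omega}\max_{\mathcal D_\delta}|\varphi| .$$

Apply the Hahn–Banach and Riesz representation theorems in $C(I_0)\oplus C(\mathcal D_\delta)$. They give complex measures $\kappa_1$ on $I_0$ and $\kappa_2$ on $\mathcal D_\delta$, of norms at most $B$ and $B^{-\omega}$, such that
$$\varphi(1)=\int\varphi\,d\kappa_1+\int\varphi\,d\kappa_2\qquad\text{for all polynomials }\varphi.$$
Apply this identity to each coordinate of $F_t$, take real parts, and set $\kappa:=\mathrm{Re}\,\kappa_1$. ∎

## C Typical masking gaps: proof of Theorem 3.1

For each $S$, let $\theta_S$ attain the maximum in $\gamma_\delta(S)$. Let $\psi_S$ minimize $J_{\theta_S}$ over rules on $S$.

**A coupling.** Draw $W\sim\mathrm{Ber}(q)$ in $[d]$. Put $W$ in $S$, and leave each other index out of $S$ independently with probability $\delta':=(1-p)/(1-q)$. Then $S\sim\mathrm{Ber}(p)$.

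Let $T$ contain $W$, and each element of $S\setminus W$ independently with probability $t$. Given $S$, its elements are absent from $T$ independently with probability $(1-q/p)(1-t)=3(1-t)/4$.

Let $\tilde X$ equal $X$ on $T$, and impute it from $\mu_{\hat z(X_W)}$ on $S\setminus T$. Define
$$\Psi(t):=\mathbb E\Big[(1-\theta_S)\,\mathbb E_P\,\psi_S(\tilde X_S,Y)+\theta_S\,\mathbb E_{P_0}\big(1-\psi_S(\tilde X_S,Y)\big)\Big].$$
Given $(S,W,T)$, the imputed rule is a rule on $T$. Thus $\Psi(t)\ge\mathbb E J^*_{\theta_S}(T)$, while $\Psi(1)=\mathbb EJ^*_{\theta_S}(S)$. For $\delta\le3/4$ it follows that
$$\mathbb E\gamma_\delta(S)\le\Psi(1-4\delta/3)-\Psi(1).\tag{7}$$

**A derivative bound.** Each of the two terms of $\Psi$ is the mean, under $P$ or $P_0$, of a polynomial as in Lemma B.2. Here $I=[d]$, the hiding probability is $\delta'$, and the symbols $*$ mark the complement of $S$. Since $P,P_0\le\pi$, inequality (6) gives $|\Psi|\le2K$ on the disc $|t-1|\le r_0:=r\delta'$. Also $0\le\Psi\le1$ on $[0,1]$.

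Let $\Psi_l$ be the Taylor polynomial of $\Psi$ at $1$ of degree $l:=\lceil\log_2(2K)\rceil$. Cauchy's estimates give $|\Psi-\Psi_l|\le2K2^{-l}\le1$ on $|t-1|\le r_0/2$. Hence $|(\Psi-\Psi_l)'|\le4/r_0$ on $|t-1|\le r_0/4$.

The Markov brothers' inequality states that a polynomial of degree $l$, bounded by $b$ on an interval of length $w$, has derivative at most $2l^2b/w$ there. As $|\Psi_l|\le2$ on $[1-r_0/2,1]$, we get $|\Psi_l'|\le8l^2/r_0$ on that interval.

Therefore $|\Psi'|\le C\log^2K$ on $[1-r_0/4,1]$. With (7), this proves the theorem when $4\delta/3\le r_0/4$. For larger $\delta$ it follows from $\gamma_\delta\le1$, after increasing $C$. ∎

## D Theory of MDA-Extrapolate

### D.1 Validity: proof of Theorem 4.1

Take any law with mask independent of $(X,Y)$. Condition on $S$ and $O_1,\dots,O_n$. Then $\hat g_\theta$, $b_\theta$ and $\psi_\theta$ are fixed, and the pairs $(X^{(i)},Y^{(i)})$ are still i.i.d. from $P$.

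By construction, $0\le\psi_\theta\le\hat g_\theta+b_\theta$. The average $n^{-1}\sum_iG_\theta(X^{(i)},Y^{(i)},O_i)$ has independent terms in $[-B^2,B^2]$ and mean $\mathbb E_P\hat g_\theta$. Hoeffding's inequality gives
$$\mathbb P\big(\mathrm{mis}(\psi_\theta)>\hat a_\theta\big)\le e^{-ns_n^2/(2B^4)}=\varepsilon/k .$$
At the two endpoints, $\mathrm{mis}(\psi_\theta)=\hat a_\theta$.

By a union bound, $\mathrm{mis}(\hat\psi)\le\alpha-\varepsilon$ with probability at least $1-\varepsilon$. The conditional miscoverage is therefore at most $\alpha$. ∎

### D.2 Size: proof of Theorem 4.2

We prove slightly more, for use in Section D.3. The calibration records may come from any law $P'$ with $\mathrm{Ber}(p)$ masks such that
$$\mathrm{TV}_{\rm obs}(P,P')\le\varepsilon/(2B^2).\tag{8}$$
Size, miscoverage and the oracle are still computed under $P$. Write $\beta:=\gamma_\delta(S)+e_\delta(S)$.

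**Step 1: concentration.** Let $\mathcal G$ be the event that, for all interior grid points $\theta$,
$$\max_{x_S,y}|\hat g_\theta-h_\theta^2|\le\varepsilon,\qquad\Big|\frac1n\sum_iG_\theta(X^{(i)},Y^{(i)},O_i)-\mathbb E_Ph_\theta^2\Big|\le2\varepsilon .$$
There are at most $e^N$ pairs $(x_S,y)$. By (1), (8) and Hoeffding's inequality,
$$\mathbb P(\mathcal G^c)\le2k(e^N+1)e^{-n\varepsilon^2/(2B^4)}.$$
If $n\ge N(K/\varepsilon)^{C/\delta}$ with $C$ large enough, this is at most $\varepsilon$, and also $s_n\le\varepsilon$. We now work on $\mathcal G$, where $b_\theta\le\varepsilon$.

**Step 2: approximation.** The polynomial $R_{\theta,t}$ has the form of Lemma B.2 with $I=S$. The symbols $*$ mark the indices of $S\setminus W$ outside $T$, and $u$ is the average of $f_{\theta,T}$ over $T\cap W$.

Write $R:=R_{\theta,1}\in[0,1]$. By (6) and Lemma B.3,
$$\|h_\theta-R\|_\pi\le KB^{-c_*\delta}=\varepsilon .$$
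Since $|h_\theta^2-R^2|\le2|h_\theta-R|+|h_\theta-R|^2$, its mean is at most $3\varepsilon$ under both $P$ and $P_0$. Also $|\psi_\theta-\min(1,h_\theta^2)|\le2\varepsilon$. Thus, under both laws,
$$\mathbb E|\psi_\theta-R^2|\le5\varepsilon .\tag{9}$$
Moreover,
$$\hat a_\theta\le\mathbb E_Ph_\theta^2+4\varepsilon\le\mathrm{mis}(R^2)+7\varepsilon\le\mathrm{mis}(\psi_\theta)+12\varepsilon .\tag{10}$$

**Step 3: squaring costs a factor of two.** Let $w:=(1-\theta)\eta_S-\theta$ and $\psi^*:=\mathbf 1\{w<0\}$. For any rule $\psi$ on $S$, we have $J_\theta(\psi)=\theta+\mathbb E_{P_0}[w\psi]$. Hence
$$J_\theta(\psi)-J_\theta^*(S)=\mathbb E_{P_0}\big[|w|\,|\psi-\psi^*|\big].\tag{11}$$

Apply the same identity on $T$. Where $f_{\theta,T}$ differs from the optimal rule on $T$, the weight is at most $|\widehat\eta_T-\eta_T|$. So
$$J_\theta(f_{\theta,T})\le J_\theta^*(T)+\mathbb E_{P_0}|\widehat\eta_T-\eta_T| .$$
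Averaging over $T$ gives $J_\theta(R)-J_\theta^*(S)\le\beta$.

Because $\psi^*\in\{0,1\}$ and $R\in[0,1]$, we have $|R^2-\psi^*|\le2|R-\psi^*|$. By (11) and (9),
$$J_\theta(\psi_\theta)-J_\theta^*(S)\le2\beta+5\varepsilon .\tag{12}$$
This inequality and the bound $\hat a_\theta\le\mathrm{mis}(\psi_\theta)+12\varepsilon$ also hold at $\theta=0$ and $\theta=1$.

**Step 4: choice of the level.** Both $J_\theta(\psi)$ and $J^*_\theta(S)$ are $1$-Lipschitz in $\theta$. From (12) and (10),
$$J_{\theta_+}(\hat\psi)\le J^*_{\theta_+}(S)+2\beta+7\varepsilon,\qquad\mathrm{mis}(\hat\psi)\ge\alpha-13\varepsilon .$$
With $\zeta:=2\beta+20\varepsilon$, this gives
$$(1-\theta_+)\alpha+\theta_+\,\mathrm{size}(\hat\psi)\le J^*_{\theta_+}(S)+\zeta .$$

Let $x:=(\mathrm{size}(\hat\psi)-L_\alpha(S))_+\le1$. Bounding $J^*_{\theta_+}(S)$ with the oracle rule gives $\theta_+x\le\zeta$. Bounding it with the rule $\psi\equiv0$ gives $\alpha\le2\theta_++\zeta$. Therefore
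$$\alpha x\le2\theta_+x+\zeta x\le3\zeta .$$
Adding $\mathbb P(\mathcal G^c)\le\varepsilon$, we obtain $\mathbb E\,\mathrm{size}(\hat\psi)-L_\alpha(S)\le(6\beta+61\varepsilon)/\alpha$. ∎

For Remark 4.5, apply Hoeffding's inequality in Section D.1 without conditioning on the calibration masks, and use (1). In Step 1 the bound over $(x_S,y)$ is then unnecessary, which removes $N$.

### D.3 Learned inputs: proof of Theorem 4.4

Choose $\varepsilon_1\le\alpha/2$ to be a small enough multiple of $\alpha\varepsilon$. Put $\delta:=\varepsilon_1/\log^2(2K)$, let $B$ be the corresponding constant, and set $\xi:=\varepsilon_1/(2B^2)$. These quantities depend only on $p,\alpha,K,\varepsilon$.

**A small net of observed laws.** Every $K$-covered law can be written as $P=\sum_z\varphi\cdot(\mu_z\otimes\Lambda)$ with $0\le\varphi\le1$. Fix $\tau\in(0,1)$, and approximate each of the $K$ terms in three stages.

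1. Round each $\mu_{z,j}$ to within $\tau/d$ in $\ell_1$.
2. For each $y$, truncate the ANOVA decomposition of $\varphi(\cdot,y)$ under the rounded $\mu_z$ at order $l:=\lceil2\log\tau/\log p\rceil$.
3. The truncation lies in the unit ball of a Hilbert space of dimension at most $(1+d\#\mathcal A)^l$. Replace it by a point of a $\tau$-net of that ball.

Each stage changes the induced signed measure on $(O,X_O,Y)$ by at most $\tau$ in $\ell_1$. For the second stage this follows from (2). The logarithm of the number of possible outcomes is at most
$$CKd\,\#\mathcal A\,\log(d\#\mathcal A/\tau)+K\,\#\mathcal Y\,(1+d\#\mathcal A)^l\log(3/\tau).$$

Take $\tau=\xi/(24K)$, and keep one $K$-covered law for each outcome that occurs. This yields a $\xi/4$-net $\mathcal F$ for $\mathrm{TV}_{\rm obs}$, made of $K$-covered laws. The quantity $\log\#\mathcal F$ is polynomial in $d,\#\mathcal A,\#\mathcal Y$.

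**Selection.** Apply the minimum distance estimator of Yatracos (1985) to the first half of the data. Its total variation error is at most three times the best error in $\mathcal F$, plus twice the largest empirical deviation over $(\#\mathcal F)^2$ fixed events (Devroye and Lugosi, 2001, Chapter 6).

By Hoeffding's inequality, the selected law $\widehat P$ satisfies $\mathrm{TV}_{\rm obs}(\widehat P,P)\le\xi$ with probability at least $1-\varepsilon_1$, once $n\ge C\xi^{-2}\log(\#\mathcal F/\varepsilon_1)$.

**Calibration.** Run MDA-Extrapolate on the second half, with parameters $\delta,\varepsilon_1$ and with the cover and conditional densities of $\widehat P$. Theorem 4.1 gives MCV whatever $\widehat P$ is.

On the selection event, (8) holds with $\widehat P$ as the reference law. Section D.2 and Theorem 3.1 then bound the average excess size, computed under $\widehat P$, by $C\varepsilon_1/\alpha$.

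Let $\tau_S$ be the total variation distance between the laws of $(X_S,Y)$ under $P$ and $\widehat P$, so that $\mathbb E\tau_S\le\xi$. The size and the miscoverage of any rule on $S$ each differ by at most $\tau_S$ between the two laws. Multiplying the $P$-oracle rule by $\alpha/(\alpha+\tau_S)$ shows that the oracle size under $\widehat P$ is at most $L_\alpha(S)+\tau_S+\tau_S/\alpha$. Under $P$, therefore,
$$\mathbb E\,\mathcal E(S)\le C\varepsilon_1/\alpha+(2+1/\alpha)\xi+\varepsilon_1\le\varepsilon .\qquad∎$$

## References

- Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*.
- Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*.
- Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
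- Blais, E., O'Donnell, R., and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*.
- Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*.
- De, A., O'Donnell, R., and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Fan, J., Park, J., Vo, T. P. T., and Brunel, N. (2025). Mask-conditional conformal prediction: valid uncertainty for all missing data mechanisms. arXiv:2512.14221.
- Fan, J., Park, J., Vo, T. P. T., and Brunel, N. (2026). Beyond imputation: mask-adaptive conformal prediction via tree embeddings on general missing data mechanisms. arXiv:2611.01724.
- Kong, J., Liu, Y., and Yang, G. (2025). Fair conformal prediction for incomplete covariate data. arXiv:2504.12582.
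- Moayedikia, A. (2026). Conformal prediction with nested modality masks. arXiv:2612.02928.
- Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Rubinfeld, R. and Vasilyan, A. (2023). Testing distributional assumptions of learning algorithms. *STOC*.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.
- Zaffran, M., Dieuleveut, A., Josse, J., and Romano, Y. (2023). Conformal prediction with missing values. *ICML*.
- Zaffran, M., Josse, J., Romano, Y., and Dieuleveut, A. (2024). Predictive uncertainty quantification with missing covariates. arXiv:2405.15641.
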